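# Global Optimality in k-means Clustering without Algebraic Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed dimension $d$ and a fixed number $k$ of clusters, a globally optimum $k$-means clustering of $n$ points can be found in $O(n^{dk+1})$ operations. Gómez, Tîrnăucă, Balcázar, Montaña and Castillo Villar validate this bound of Inaba, Katoh and Imai, and refine it for small $k$, using arrangements of algebraic varieties. We give short proofs that use no such machinery. For the general bound, we show that rounding the optimal centroids to an explicit grid leaves the clustering exactly as it was, so it suffices to search the grid. The refinements follow from one elementary fact about linear inequalities. One of the refined counts is false for small $n$ as originally stated. We prove it for large $n$, as a consequence of a bound that holds for all $n$.

## 1 Introduction

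Let $S$ be a set of $n$ points in $\mathbb R^d$, and let $k\ge2$. The *cost* of a partition of $S$ into clusters $S_1,\dots,S_k$ is

$$\sum_{i=1}^k\sum_{p\in S_i}\|p-q_i\|^2,\qquad\text{where } q_i=\frac1{|S_i|}\sum_{p\in S_i}p .$$

Empty clusters contribute nothing. We want a partition of minimum cost. Lloyd's heuristic does not guarantee one, and the problem is NP-hard [1]. For fixed $d$ and $k$, however, Inaba, Katoh and Imai [10] solve it in polynomial time by going through the *Voronoi partitions*, in which every point joins the nearest of $k$ centers. Their bound remains the benchmark in general dimension; see [3], which improves it in the plane.

Gómez et al. [7] validate and refine this approach. Write $D=(d+1)(k-1)$. Their main result has three parts.

- **(A)** Some Voronoi partition is optimal, and an optimal partition can be found in $O(n^{dk+1})$ operations [7, Theorem 1, combined with the cited Theorem 2].
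- **(B)** For $k=2$, the number of Voronoi partitions is at most each of
$$\sum_{i=1}^{d+1}3^i\binom ni\qquad\text{and}\qquad 3^d\binom{n+d}{d}+3^{d+1}\binom n{d+1},$$
and each is generated in $O(d^2n)$ operations [7, Theorems 3 and 4].
- **(C)** For $k>2$, the number is at most $\sum_{i=1}^{D}\binom ni$, and each is generated in $O(n)$ operations [7, Theorem 5].

We prove (A) and (B) in full. Assertion (C) fails for small $n$ (Example 1). We prove a bound of order $n^{D-1}$ valid for every $n$, which gives (C) as stated once $n$ is large.

The difficulty of (A) in [7, 10] lies in listing the sign patterns of quadratic polynomials, which calls for real algebraic geometry [4, 5]. Linearizing the polynomials avoids this, but raises the exponent when $k$ is large. Our proof lists no sign patterns. It uses two exchange arguments and a rounding step.

These ingredients have precedents. The exchange of a single point is Hartigan's [9], and Telgarsky and Vattani [15] studied the gap that it forces between clusters. Merging two clusters to separate their centroids is standard under stability assumptions [2, Section 3.1], and Tan [14, Lemma 4] combines a merge with splitting off one point. Grids at several scales come from approximation algorithms [8, 11]. What we have not found elsewhere is the combination of these ideas into an exact algorithm with exponent $dk$.

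For (B) and (C) we keep the linearization of [7]. The exponent $D-1$ is not new: Onn and Schulman [12] reach it, even as a running time, for convex partition problems by means of zonotopes. Closest to our argument is Tan's [14, Lemma 7], which finds cells of a hyperplane arrangement as minimum-norm solutions of small systems, much as in sample compression [6]. We fix one equation in advance, which saves the factor of $n$ needed for (C). In place of norms we use the classical argument for minimal faces of polyhedra [13, Chapter 8], which is the linear case of the perturbation principle in [4].

None of the cited results is used in the proofs below.

## 2 Preliminaries

We count arithmetic operations and comparisons on real numbers. Implied constants may depend on $d$ and $k$, except in Section 3.3. No general position is assumed.

### 2.1 Voronoi Partitions

The *Voronoi partition defined by* $(q_1,\dots,q_k)\in\mathbb R^{dk}$ puts each point of $S$ in the cluster of its nearest $q_i$. Ties go to the smallest index.

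If a set $A$ has centroid $q$, expanding the squares gives, for every $z$,

$$\sum_{p\in A}\|p-z\|^2=\sum_{p\in A}\|p-q\|^2+|A|\,\|q-z\|^2. \tag{1}$$

Let $\Delta$ be the minimum cost. By (1), *every assignment of the points to at most $k$ centers has total squared distance at least $\Delta$.*

When discussing the optimum we assume $n>k$, since otherwise each point can be its own center. Then $\Delta>0$. Moreover, an optimal partition has no empty cluster, because an unused center could be placed on a point that contributes to the cost.

The centroids of an optimal partition define a Voronoi partition in which no point is farther from its center than before. By (1), this partition is optimal too. This familiar observation is the first half of (A).

### 2.2 Cell Enumeration for Linear Forms

This subsection is needed only for (B) and (C). Let $L_1,\dots,L_l$ be linear forms on $\mathbb R^D$. Call $e\in\{-1,+1\}^l$ *feasible* if it is the vector of signs of $L_1(w),\dots,L_l(w)$ for some $w$.

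> **Algorithm 1.** For each $I\subseteq\{1,\dots,l\}$ with $1\in I$ and $|I|\le D$, and each $s\in\{-1,+1\}^I$:
>
> 1. If the forms $L_i$, $i\in I$, are linearly dependent, skip this round.
> 2. By Gaussian elimination, find any $u,v$ with $L_1(u)=s_1$ and $L_1(v)=0$, and with $L_i(u)=0$ and $L_i(v)=s_i$ for $i\in I\setminus\{1\}$.
> 3. Output the vector whose $t$-th entry is the sign of $L_t(u)$, or the sign of $L_t(v)$ if $L_t(u)=0$.

The number of rounds is

$$N(l,D)=\sum_{i=1}^{D}2^i\binom{l-1}{i-1}.$$

**Proposition 1.** *Algorithm 1 outputs every feasible vector.*

*Proof.* Let $e$ be feasible. Rescaling a point with sign vector $e$ shows that

$$L_1(w)=e_1,\qquad e_tL_t(w)\ge\varepsilon\quad(2\le t\le l) \tag{2}$$

has a solution for all small $\varepsilon>0$. Fix such an $\varepsilon$, small enough also that in each of the finitely many rounds the output is the sign vector of $u+\varepsilon v$.

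Choose a solution $w$ of (2) for which the set $T$ of constraints holding with equality is largest. Since $L_1\ne0$, we can choose $I$ with $1\in I\subseteq T$ indexing a basis of the span of $\{L_t:t\in T\}$. Take $u,v$ from the round with this $I$ and $s=e|_I$, and put $w'=u+\varepsilon v$. Then $L_t(w')=L_t(w)$ for all $t\in I$, hence for all $t\in T$.

If $w'$ violated (2), the last solution on the segment from $w$ to $w'$ would keep all the equalities in $T$ and gain another. So $w'$ satisfies (2), and this round outputs $e$. ∎

## 3 Global Optimum Clustering

### 3.1 Arbitrary Number of Clusters

Fix an optimal partition $S_1,\dots,S_k$, with sizes $n_i$ and centroids $q_i$. Put

$$r_i=\min_{j\ne i}\|q_i-q_j\|,\qquad H=\sum_{m=1}^{dn}\frac1m=O(\log n).$$

The first lemma says that the centroids are needed only approximately.

**Lemma 1.** *If $\|q_i'-q_i\|<r_i/(8n)$ for all $i$, then the Voronoi partition defined by $(q_1',\dots,q_k')$ is $S_1,\dots,S_k$.*

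*Proof.* Let $p\in S_i$ and $j\neq i$, and write $\alpha=\|p-q_i\|$ and $\beta=\|p-q_j\|$. Reassign $p$ to the $j$-th center, and move that center a fraction $1/n$ of the way towards $p$. By (1), optimality, and $n_j\le n-1$,

$$\alpha^2\le\frac{n_j}{n^2}\,\beta^2+\Big(1-\frac1n\Big)^2\beta^2\le\Big(1-\frac1n\Big)\beta^2 .$$

Hence $\alpha\le(1-\frac1{2n})\beta$, and

$$\beta-\alpha\ge\frac{\beta}{2n}\ge\frac{\alpha+\beta}{4n}\ge\frac{\|q_i-q_j\|}{4n}\ge\frac{r_i+r_j}{8n}.$$

By the triangle inequality, $p$ is strictly closer to $q_i'$ than to $q_j'$. ∎

The second lemma says that this tolerance is never too small.

**Lemma 2.** *For every $i$, we have $\Delta\le 2dkH\,n_ir_i^2$.*

*Proof.* Put $\tau=n_ir_i^2$, and reassign all of $S_i$ to the other centroid nearest to $q_i$. This frees one center. By (1), the total squared distance is now $\Delta+\tau$. Let $z(p)$ be the center now serving $p$, and list the absolute values of all coordinates of the vectors $p-z(p)$ as $t_1\ge\dots\ge t_{dn}$.

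Among the first $m$ entries, at least $m/(2dk)$ share the same center $z$, axis and sign. They therefore come from distinct points. Place the free center at distance $t_m$ from $z$, along that axis and with that sign, and assign these points to it. A point with entry $t\ge t_m$ saves $t^2-(t-t_m)^2\ge t_m^2$. The total saving cannot exceed $\tau$, so $t_m^2\le2dk\tau/m$. Summing over $m$ gives $\Delta\le\sum_m t_m^2\le2dkH\tau$. ∎

It remains to construct a grid of this precision from the data.

> **Algorithm 2.**
>
> 1. Try all $k$-element subsets $C\subseteq S$, and keep one minimizing $\Phi=\sum_{p\in S}\operatorname{dist}(p,C)^2$.
> 2. Put $M=\lceil16dn\sqrt{kH}\,\rceil$. Let $X$ be the sorted set of all numbers
> $$x+\frac bM\,2^{-a}\sqrt\Phi,$$
> where $x$ is a coordinate of a point of $C$, and $a,b$ are integers with $0\le a\le\log_4n$ and $|b|\le2M$.
> 3. Among the Voronoi partitions defined by points of $X^{dk}$, return one of least cost.

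Note that $|X|=O(n\log^{3/2}n)$. In Step 3, the cost of a partition is measured from its own centroids, as always.

**Theorem 1.** *Algorithm 2 returns an optimal partition. It can be carried out in $O\big(n^{k+1}+(n\log^{3/2}n)^{dk}\big)$ operations, and hence in $O(n^{dk+1})$.*

*Proof.* We have $\Delta\le\Phi\le2\Delta$. For the upper bound, replace each $q_i$ by the nearest point of $S_i$ and apply (1).

Fix $i$, and let $c$ be the point of $C$ nearest to $q_i$. Every $p\in S_i$ satisfies $\|q_i-c\|\le\|q_i-p\|+\operatorname{dist}(p,C)$. Squaring and summing over $S_i$ gives

$$n_i\|q_i-c\|^2\le2\Delta+2\Phi\le4\Phi .$$

Let $a=\lfloor\log_4n_i\rfloor$ and $\sigma=2^{-a}\sqrt\Phi$, so that $\sqrt{\Phi/n_i}\le\sigma<2\sqrt{\Phi/n_i}$. Then $\|q_i-c\|\le2\sigma$. Rounding each coordinate of $q_i-c$ to the nearest multiple of $\sigma/M$ therefore turns $q_i$ into a point $q_i'\in X^d$. By Lemma 2,

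$$\|q_i'-q_i\|\le\frac{\sigma\sqrt d}{2M}<\frac1M\sqrt{\frac{2d\Delta}{n_i}}\le\frac{2d\sqrt{kH}}{M}\,r_i\le\frac{r_i}{8n}.$$

By Lemma 1, the optimal partition is among those examined in Step 3.

Step 1 takes $O(n^{k+1})$ operations, which also covers Step 2. In Step 3, fix all coordinates except the last coordinate $x$ of the $k$-th center, and let $x$ increase through $X$. A point $p$ lies in the $k$-th cluster for $x$ in a possibly empty interval centered at the last coordinate of $p$. Outside this interval, its cluster does not depend on $x$. Binary search locates the ends of the interval in $X$.

During the sweep, maintain the size and the vector sum of each cluster. This needs at most two updates per point. The cost of the current partition is then available in constant time, since by (1) it equals

$$\sum_{p\in S}\|p\|^2-\sum_{A}\frac1{|A|}\Big\|\sum_{p\in A}p\Big\|^2,$$

where $A$ ranges over the nonempty clusters. Thus each of the $|X|^{dk-1}$ sweeps takes $O(|X|+n\log|X|)=O(n\log^{3/2}n)$ operations. ∎

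This completes the proof of (A).

*Remark.* The square root of $\Phi$ need not be computed. If $M$ is doubled, any number between $\sqrt\Phi$ and $2\sqrt\Phi$ serves in its place. Such a number is reached by $O(\log n)$ doublings of the largest absolute coordinate difference between a point and its nearest member of $C$.

### 3.2 Small Number of Clusters

We now list all Voronoi partitions, optimal or not. The result holds for every $k$, and improves on $O(n^{dk+1})$ when $k\le d+1$.

**Theorem 2.** *Let $l=nk(k-1)/2$. All Voronoi partitions of $S$ occur in a list produced in $N(l,D)=O(n^{D-1})$ rounds. Each round takes $O(n)$ operations and yields at most one partition. In particular, an optimal partition can be found in $O(n^D)$ operations.*

*Proof.* Identify $\mathbb R^D$ with the space of tuples $(g_1,\dots,g_k)$ of affine functions on $\mathbb R^d$ with $g_k=0$. Run Algorithm 1 on the $l$ linear forms

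$$g_i(p)-g_j(p),\qquad p\in S,\quad i<j.$$

Discard the outputs that have a zero entry. Each remaining output tells, for every $p$, which $g_i(p)$ is smallest, and we put $p$ in that cluster. A round takes $O(D^3+dl)=O(n)$ operations, including the computation of the cost.

Given any centers $q_1,\dots,q_k$, consider the affine functions

$$g_i(x)=\|x-q_i\|^2-\|x-q_k\|^2+(i-k)\delta .$$

For small $\delta>0$ and every $p\in S$, the values $g_1(p),\dots,g_k(p)$ are distinct, and the smallest belongs to the nearest center of least index. So the Voronoi partition comes from a feasible vector, which is output by Proposition 1. The last assertion follows from Section 2.1. ∎

As with the linearization in [7], the list may contain repetitions and partitions that are not Voronoi. Since $N(l,D)=O(n^{D-1})$, we have $N(l,D)\le\binom nD$ once $n$ is large in terms of $d$ and $k$. This proves (C) for such $n$. Some restriction on $n$ is necessary.

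*Example 1.* Let $S$ be the standard basis of $\mathbb R^6$, and let $k=3$. Take any partition into three nonempty clusters. A point of $S_i$ has squared distance $1-1/|S_i|$ to its own centroid, and $1+1/|S_j|$ to the centroid of another cluster $S_j$. So all $90$ such partitions, counted without order, are Voronoi partitions. The bound in (C) is $\sum_{i=1}^{14}\binom6i=63$.

### 3.3 Binary Splitting ($k=2$)

**Corollary 1.** *For $k=2$ and every $n$, all Voronoi partitions are generated in*

$$\sum_{i=1}^{d+1}2^i\binom{n-1}{i-1}\;\le\;\sum_{i=1}^{d+1}3^i\binom ni\;\le\;3^d\binom{n+d}d+3^{d+1}\binom n{d+1}$$

*rounds. Each round yields at most one partition and takes $O(d^2n)$ operations, with an absolute implied constant.*

*Proof.* Apply Theorem 2 with $l=n$ and $D=d+1$. The first inequality holds term by term. The second follows from

$$\binom{n+d}d=\sum_{i=0}^d\binom ni\binom d{d-i}\ge\sum_{i=0}^d\binom ni.$$

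In each round $|I|\le\min(n,d+1)$, so elimination takes $O(|I|^2d)=O(d^2n)$ operations. Evaluating the forms takes $O(dn)$. ∎

This proves (B).

*Example 2.* Take the points $(1,0),(-1,0),(0,1),(0,-1),(0,2)$ of [7, Section 3.5], in this order. The round with $I=\{1,3,4\}$ and $s=(+1,+1,-1)$ finds the affine functions $u(x,y)=x$ and $v(x,y)=y$. The function $u$ decides the first two points, and $v$ decides the three collinear ones. The output $(+1,-1,+1,-1,+1)$ separates $(-1,0)$ and $(0,-1)$ from the rest.

## 4 Conclusion

The $O(n^{dk+1})$ bound for globally optimum clustering needs no arrangement of varieties, because an optimal partition survives the rounding of its centroids to a grid with $O(n\log^{3/2}n)$ values per coordinate. This argument uses optimality, so it does not recover the count of all Voronoi partitions in [10]. To list them all within the bounds of [7], with the necessary correction to (C), Gaussian elimination suffices.
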